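# EXACT CONVERGENCE CONDITIONS FOR A SIMULATED ANNEALING ALGORITHM WITH NO COOLING SCHEDULE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a simulated annealing algorithm on a convex body of $\mathbb R^d$ which uses neither the iteration count nor the optimum value. Its temperature is the excess of the current value over the record, plus the last improvement of the record. An ascent $\Delta$ at temperature $c$ is accepted with probability $(1+\Delta/c)^{-b}$. Candidates lie within distance $R$ and have a symmetric density of order $|x-y|^{\sigma-d}$, where $0<\sigma\le d$. The objective is continuous and grows like a power of the distance around every point that is optimal within distance $R$, with a common power at the global minimizers. We give necessary and sufficient conditions for convergence in probability to the global minimum. If the growth is quadratic and one of these points is not a global minimizer, the condition is $d/2\le b\le(d+\sigma)/2$. If moreover $b>d/2$, the error at step $n$ has exact order $n^{-2/\sigma}$ in probability. No acceptance rule gives a better order with the same candidates, and the exponent can be made arbitrarily large in every dimension.

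SIMULATED ANNEALING; CONTINUOUS GLOBAL OPTIMIZATION; RECORD VALUES; ADAPTIVE TEMPERATURE; PHASE TRANSITION

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 60J05; SECONDARY 90C26, 65C05

## 1. Introduction

The subject of this paper is an annealing algorithm that sets its temperature from the function values it has seen. Section 2 describes the algorithm and the closest earlier results. The new results are in Sections 3 and 4 and in the appendix. We begin with the background.

Simulated annealing (SA), due to Kirkpatrick *et al.* [10] and Černý [6], escapes from local minima by sometimes accepting a worse point. How often it does so is governed by a temperature, which is usually lowered according to a schedule fixed in advance. On a finite set, Hajek [9] showed that a decreasing schedule must in general be logarithmically slow, with a constant determined by the depths of the local minima.

On a continuous set, much depends on how candidates are generated. If each step can reach the whole feasible set, it is essentially enough that the temperature tends to zero (Bélisle [1]). Local steps are harder. Bohachevsky *et al.* [3] proposed tying the temperature to the gap between the current value and the optimum value. Locatelli [11], [12] proved convergence for rules of this kind when the optimum value is known. For an unknown optimum, [11] substitutes the record, that is, the best value seen so far. The record may belong to the wrong minimum, so [11] also restores a logarithmic schedule with a problem-dependent constant.

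We show that this schedule can be replaced by one observed number, the last improvement of the record. We assume a convex feasible set, symmetric candidates, and power growth of the objective at its wide local minima (Assumptions 1–4 below). We then find exactly when the resulting algorithm converges, critical cases included. For quadratic minima, the admissible parameters do not depend on depths, curvatures or the optimum value, and they can be chosen to give any prescribed polynomial accuracy.

## 2. The algorithm and related results

We minimize a continuous function $f$ over a compact set $X\subset\mathbb R^d$. Write $f^*$ for the minimum, $O$ for the set of global minimizers and $\mu$ for Lebesgue measure. Put
$$B_\varepsilon=\{x\in X:f(x)\le f^*+\varepsilon\},\qquad S(x,s)=\{y\in X:|y-x|<s\}.$$

Fix $b>0$. Choose $x_0\in X$ and any $t_0>0$, and set $f_0^*=f(x_0)$. Iteration $k$ is as follows.

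1. Set the temperature
$$c_k=f(x_k)-f_k^*+t_k. \tag{1}$$
2. Draw a candidate $y_{k+1}$ with density $q(x_k,\cdot)$.
3. Set $x_{k+1}=y_{k+1}$ with probability
$$\left(1+\frac{(f(y_{k+1})-f(x_k))^+}{c_k}\right)^{-b}, \tag{2}$$
and $x_{k+1}=x_k$ otherwise.
4. If $f(x_{k+1})<f_k^*$, set $f_{k+1}^*=f(x_{k+1})$ and $t_{k+1}=f_k^*-f_{k+1}^*$. Otherwise leave both unchanged.

The triple $(x_k,f_k^*,t_k)$ is a homogeneous Markov chain. If $\Gamma$ has the gamma law of shape $b$, then $\mathbf E e^{-\Gamma\Delta/c}=(1+\Delta/c)^{-b}$. So (2) is the ordinary Metropolis rule at temperature $M_kc_k$, with independent weights $M_k$ distributed as $1/\Gamma$. A weight in front of the gap is suggested, but not studied, in [11, Section 3].

Several ingredients have appeared before.

- Acceptance functions of the form (2) are due to Tsallis and Stariolo [15]. Rubenthaler *et al.* [14] combine one with a deterministic schedule and global steps, and obtain $\mathbf P(x_n\notin B_\varepsilon)=O(n^{-1/3}\log n)$ for fixed $\varepsilon$.
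- The number $f_k^*-t_k$ estimates $f^*$ from two record values. Romeijn and Smith [13] use an estimate of this kind, again with global steps.
- Between records, the algorithm is a Metropolis chain for a logarithm of the objective. Such transformations were studied on finite sets by Catoni [5] and Choi [7]. Choi also discusses tuning by the running minimum, and keeps a logarithmic schedule.
- For diffusions that use the value $f^*$, Benaïm and Miclo [2] find a phase transition where $(f-f^*)^{-b}$ ceases to be integrable. Engquist *et al.* [8] prove an algebraic rate for a related diffusion when $f^*$ is known, and examine record-based estimates numerically.

The results with polynomial rates thus rely on global steps or on knowledge of $f^*$. With neither, the algorithm cannot tell a global minimum from any other minimum that holds the record. It must leave every wrong minimum, and still be found near the right one with probability tending to one. The next two sections determine when (1) and (2) achieve both.

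We write $\lesssim$, $\gtrsim$, $\asymp$ for inequalities up to positive constants depending only on $X,f,q,b$. For a positive weight $w$, the *Metropolis kernel* $K$ proposes from $q$ and accepts with probability $\min\{1,w(y)/w(x)\}$. When $q$ is symmetric, $K$ is a self-adjoint contraction of $L^2(w\,dx)$, with Dirichlet form
$$\mathcal E(u)=\langle u,u-Ku\rangle=\frac12\iint q(x,y)\min\{w(x),w(y)\}\,(u(x)-u(y))^2\,dx\,dy. \tag{3}$$

## 3. The case of known optimum value

We first treat the temperature $c_k=f(x_k)-f^*$, which is the limit of (1) when the record tends to $f^*$. The following assumptions hold throughout the paper.

1. $X$ is compact and convex with non-empty interior, and $f$ is continuous.
2. The density $q$ is symmetric. For some $R>0$ and $\sigma\in(0,d]$, it vanishes when $|x-y|\ge R$, and
$$q(x,y)\asymp|x-y|^{\sigma-d}\qquad(0<|x-y|<R).$$
We allow $\int_Xq(x,y)\,dy\le1$. With the remaining probability the algorithm does not move.
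3. $\mu(O)=0$, and starting points are taken outside $O$.

For example, choose a uniform direction and a step length $RU^{1/\sigma}$, with $U$ uniform on $[0,1]$, and discard infeasible candidates. The choice $\sigma=d$ is uniform sampling in a ball, as in [11].

**Theorem 1.** *Under Assumptions 1–3, use (2) with $c_k=f(x_k)-f^*$. Then $f(x_n)\to f^*$ in probability if and only if*
$$\int_X(f(x)-f^*)^{-b}\,dx=\infty. \tag{4}$$
*In that case $\mathbf P(x_n\notin B_\varepsilon)\to0$ uniformly in $x_0\notin O$, for every $\varepsilon>0$.*

The proof is in the appendix. We note two facts for later use. By Assumption 2,
$$\sup_x\int_Bq(x,y)\,dy\lesssim\mu(B)^{\sigma/d} \tag{5}$$
for measurable $B\subset X$. Also, if both the gap $f(x)-f^*$ and the temperature are at most $\eta$, the probability of moving from $x$ is at most
$$\omega(\eta)=\sup_x\int q(x,y)\min\Big\{1,\Big(\frac{\eta}{f(y)-f^*}\Big)^b\Big\}\,dy. \tag{6}$$
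By (5) and Assumption 3, $\omega(\eta)\to0$ as $\eta\to0$.

## 4. The general case

We return to the temperature (1). Call $z\in X$ a *trap* if $f\ge f(z)$ on $S(z,R)$. Every global minimizer is a trap. In this section we add one assumption.

4. For each trap $z$ there is $p_z>0$ such that
$$f(x)-f(z)\asymp|x-z|^{p_z}\qquad(x\in X,\ |x-z|\le R). \tag{7}$$
All global minimizers have the same exponent $p_*$.

Distinct traps are then more than $R$ apart, so there are finitely many. No smoothness is required, and there may be infinitely many other local minima.

To see what the assumption covers, suppose that $f$ has finitely many local minimizers, with quadratic growth near each. Then it holds for all small $R$. If the local minimum values are distinct, it holds for all but finitely many $R$. The only possible exceptions are the distances from a local minimizer $z$ to $\{y\ne z:f(y)\le f(z)\}$.

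An *epoch* runs from one record time up to the next, time $0$ counting as a record time. Our first lemma shows that the record can miss $f^*$ in only one way.

**Lemma 1.** *Almost surely there are infinitely many records, and one of the following holds:*

*(i) $x_n$ converges to a trap $z$, and $f_n^*\to f(z)$;*

*(ii) the sequence $(x_n)$ is dense in $X$, and $f_n^*\to f^*$.*

*Proof.* By Assumption 3, almost surely $f_k^*>f^*$ for all $k$. Within an epoch the acceptance probabilities are bounded below. By convexity, the non-empty open set $\{f<f_k^*\}$ can then be reached from anywhere in a bounded number of steps, with probability bounded below. So every epoch ends.

Take a countable base of open sets of $X$. By the conditional Borel–Cantelli lemma, the following statements hold almost surely for all basic $U,V$ with $\sup_{U\times V}|x-y|<R$ and all rational $\delta>0$.

- If $x_k\in U$ infinitely often, then $y_{k+1}\in V$ infinitely often.
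- If $x_k\in U$ and $c_k\ge\delta$ for infinitely many $k$, then $x_{k+1}\in V$ infinitely often.

Let $v=\lim f_k^*$, and let $\mathcal L$ be the set of limit points of $(x_k)$. Since $f_{k+1}^*\le f(y_{k+1})$, the first statement gives $f\ge v$ on $S(x,R)$ for each $x\in\mathcal L$. If $x\in\mathcal L$ is not a trap, it follows that $f(x)>v$. The second statement then gives $S(x,R)\subset\mathcal L$.

Any two non-traps are joined by a chain of non-traps with steps shorter than $R$. Hence either $\mathcal L=X$, which gives (ii), or $\mathcal L$ consists of traps. In the latter case $x_n$ converges, because traps are more than $R$ apart. The record points have the same limit, which gives (i). ∎

We must therefore study an epoch that begins near a trap $z$. Write $p=p_z$, and subtract a constant so that $f(z)=0$.

By convexity, $\mu(S(x,s))\asymp s^d$ uniformly in $x\in X$ for small $s$. Fix $\rho<\min\{1,R/4\}$ so small that, at every trap, (7) extends to $|x-z|\le R+\rho$ and $\mu(S(z,2s)\setminus S(z,s))\asymp s^d$ for $s\le\rho$. Put $W=S(z,\rho)$. There are constants $0<\kappa_0<\kappa_1$ such that, for small $s$,
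$$S(z,\kappa_0s^{1/p})\subset\{f<s\},\qquad \{f\le s\}\cap S(z,R+\rho)\subset S(z,\kappa_1s^{1/p}).$$
There is also $\delta_0>0$ with $\mu(W\cap\{\delta_0s\le f\le s/2\})\gtrsim s^{d/p}$ for small $s$.

Consider an epoch starting at $\xi\in W$, with record $h=f(\xi)>0$ and $t_k=t$. Put
$$H=h+t,\qquad r=h^{1/p}.$$
Except in the first epoch of a run, $H$ is the previous record. Call the epoch *local* at $z$ if $H\le h_*$, where $h_*$ is a sufficiently small constant. In particular we require $(1+\kappa_1)h_*^{1/p}\le\rho/4$. Call a local epoch *regular* if $\delta_0H\le h\le H/2$.

Let
$$A=\{f<h\},\qquad w=((f-h)^++t)^{-b}.$$
Up to and including its entrance time $\tau$ into $A$, the algorithm follows the Metropolis kernel $K$ of $w$. We write $\mathbf P_y$ and $\mathbf E_y$ for this chain started at $y$. In a local epoch, $w\gtrsim1$ on $X$ and $w\lesssim1$ on $S(z,R+\rho)\setminus W$.

The chain waits at $\xi$ for a geometric time, with parameter $a$ say, and then moves to a point $Y$ independent of that time. We shall compare the law of $Y$ with the probability measure $\nu$ defined by
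$$Q(y)=\int_{A\cap W}q(x,y)\,dx,\qquad \Psi=\int Qw,\qquad \nu(dy)=\frac{Q(y)w(y)}{\Psi}\,dy.$$
The comparison excludes the thin shell $\Sigma=\{y\in X:\big||y-z|-R\big|\le\kappa_1r\}$.

**Lemma 2.** *In a local epoch,*
$$\Psi\gtrsim r^d+t^{-b}r^{d+\sigma},\qquad a\asymp t^br^{-d}\Psi,\qquad \mathbf P(Y\in\Sigma)+\nu(\Sigma)\lesssim r. \tag{8}$$
*For measurable $0\le u\le1$ and $g\ge0$,*
$$\nu(u1_{\Sigma^c})\lesssim\mathbf E[u(Y);Y\notin\Sigma]\lesssim\nu(u)^{\sigma/d}, \tag{9}$$
$$\mathbf E_\nu\sum_{k<\tau}g(x_k)\le\Psi^{-1}\int gw. \tag{10}$$

*Proof.* Put $\phi(y)=(r+|y-z|)^{\sigma-d}$. We first show that
$$Q\lesssim r^d\phi\ \text{ on }X,\qquad Q(y)\gtrsim r^d\phi(y)\ \text{ if }|y-z|\le R+\kappa_0r/4. \tag{11}$$
The upper bound follows from (5) when $|y-z|\le2\kappa_1r$. Otherwise it follows from $|x-y|\ge|y-z|/2$ for $x\in A\cap W$.

For the lower bound, integrate over $S(z,\kappa_0r)$ if $|y-z|<R/2$. Otherwise take the point of the segment $[z,y]$ at distance $\kappa_0r/2$ from $z$, and integrate over the ball of radius $\kappa_0r/4$ around it. In either case the ball lies in $A\cap W\cap S(y,R)$, and $q(\cdot,y)\gtrsim\phi(y)$ on it.

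Let $G=S(z,R-\kappa_1r)$ and $I=\int_G\phi w$. Then $I\gtrsim1+t^{-b}r^\sigma$, the second term coming from $A\cap W$. Both $Q$ and $q(\xi,\cdot)$ vanish outside $G\cup\Sigma$, and $\int_\Sigma\phi w\lesssim r$. So (11) gives $\Psi\asymp r^dI$ and $\nu(\Sigma)\lesssim r$.

For $0<\delta\le1$ we have
$$q(\xi,y)\gtrsim\phi(y)\ \text{ on }G,\qquad q(\xi,y)\lesssim\delta^{\sigma-d}\phi(y)\ \text{ if }|y-\xi|\ge\delta r.$$
Now $a=\int q(\xi,y)\,t^bw(y)\,dy$, and $t^bw\le1$. The ball $S(\xi,\delta r)$ contributes $O((\delta r)^\sigma)$ to this integral. Taking $\delta=1$ gives $a\asymp t^bI$, and in particular $a\gtrsim r^\sigma$.

The density of $Y$ is therefore comparable to $q(\xi,\cdot)w/I$. This completes (8) and proves the lower bound in (9). It also gives
$$\mathbf E[u(Y);Y\notin\Sigma]\lesssim\delta^\sigma+\delta^{\sigma-d}\nu(u).$$
For the upper bound in (9), take $\delta=\nu(u)^{1/d}$, or let $\delta\to0$ if $\nu(u)=0$.

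Inequality (10) is a form of Kac's formula. Let $\mathcal G g(y)=\mathbf E_y\sum_{k<\tau}g(x_k)$. Off $A$ we have $Q\le K(\cdot,A)$, so $\mathcal GQ\le1$. By reversibility,
$$\int wQ\,\mathcal Gg=\int wg\,\mathcal GQ\le\int wg. \qquad ∎$$

Next we control the size of the following record. Set
$$\theta=\frac{\sigma}{3d},\qquad m=\frac{d+\sigma}{p},$$
so that $\theta<\sigma/d\le1$ and $\theta m<d/p$.

**Lemma 3.** *Let $h'$ be the record that ends a local epoch. Conditionally on the epoch staying in $W$,*
$$\mathbf P(\delta_0h\le h'\le h/2)\gtrsim1,\qquad \mathbf P(h'\le\delta h)\lesssim\delta^{d/p}\quad(0<\delta\le1). \tag{12}$$
*Consequently, for each $\alpha>0$ there is $\lambda_\alpha<1$ such that*
$$\mathbf E(h'/h)^\alpha\le\lambda_\alpha,\qquad \mathbf E(h/h')^{\theta m}\lesssim1,\qquad \mathbf E\log(h/h')\lesssim1. \tag{13}$$
*If $z\in O$, these bounds also hold without conditioning.*

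*Proof.* Condition on $\tau$, on the path up to $x=x_{\tau-1}$, and on $x_\tau\in W$. The last condition is automatic if $x\in W$. Then $x_\tau$ has density $q(x,\cdot)/Q(x)$ on $A\cap W$.

If $x\notin\Sigma$, then $x\in G$, and by (11) this density is $\gtrsim r^{-d}$. The first bound in (12) follows from the choice of $\delta_0$.

For the second bound we may assume $\kappa_1\delta^{1/p}\le\kappa_0/4$. The event requires $x_\tau\in S(z,\kappa_1\delta^{1/p}r)$, which is impossible if $|x-z|>R+\kappa_0r/4$. Otherwise $Q(x)\gtrsim r^d\phi(x)$. Also $q(x,\cdot)\lesssim\phi(x)$ on that ball, since $|x-z|\ge\kappa_0r$. So the second bound holds for every $x$. As $W\cap\Sigma=\emptyset$, the conditional statement (12) is proved.

If $z\in O$, the epoch ends near some $z'\in O$, and we apply the same argument at $z'$. It remains to bound the probability that $x_{\tau-1}$ lies in the union $\Sigma'$ of the shells around the points of $O$. On $\Sigma'$ we have $w\lesssim1$ and $K(\cdot,A)\lesssim r^d$. Also $\mu(\Sigma')\lesssim r$ and $\xi\notin\Sigma'$.

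Use (10) with $g=1_{\Sigma'}K(\cdot,A)$. Under $\mathbf P_\nu$, the probability of entering $A$ from $\Sigma'$ is $\lesssim r^{d+1}/\Psi\lesssim r$. By (8) and (9), the probability starting from $\xi$ is $O(r^{\sigma/d})$. This is below $1/2$ when $h_*$ is small.

In both cases (13) follows from (12). ∎

The probability of leaving the trap depends on the sign of
$$\gamma=d+\sigma-bp.$$
We express it as a capacity, as in the potential theory of reversible chains (see [4]).

**Lemma 4.** *Let $\pi$ be the probability that a local epoch leaves $W$. Then*
$$\pi\lesssim r+H^{-\theta\gamma/p}(H/h)^{\theta m}. \tag{14}$$
*In a regular epoch, $\pi\gtrsim1$ if $\gamma>0$, and $\pi\gtrsim1/\log(1/h)$ if $\gamma=0$.*

*Proof.* Let $u(y)$ be the probability that the chain started at $y$ leaves $W$ before entering $A\cap W$. Thus $u=1$ off $W$, $u=0$ on $A\cap W$, and $Ku=u$ on $W\setminus A$. Also $\pi=\mathbf Eu(Y)$.

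Put $v=1-u$ and $\mathcal E=\mathcal E(u)=\mathcal E(v)$. Computing the form first from $v$ and then from $u$ gives
$$\mathcal E=\int_{A\cap W}w\,Ku=\Psi\,\nu(u),\qquad \mathcal E=\int_{X\setminus W}w\,(1-Ku)\le\int_{S(z,R+\rho)\setminus W}w\lesssim1.$$
By (8), $\nu(u)\lesssim t^br^{-d-\sigma}\le H^{-\gamma/p}(H/h)^m$. Since $\nu(u)^{\sigma/d}\le\nu(u)^\theta$, (14) follows from (8) and (9).

Now let the epoch be regular and $\gamma\ge0$. Then $w(y)\asymp(r+|y-z|)^{-bp}$ on $S(z,R+\rho)$. Put $s_i=2^{-i}\rho$, and choose $L$ with $r\le s_L<2r$. Define
$$D_i=S(z,2s_i)\setminus S(z,s_i)\quad(0\le i<L),\qquad D_L=S(z,2s_L).$$
The sets $D_1,\dots,D_L$ partition $W$. Let $v_i$ be the Lebesgue average of $v$ on $D_i$, so that $v_0=0$.

Points of $D_i$ and $D_{i-1}$ are less than $6s_i<R$ apart. By (3) and Jensen's inequality,
$$\mathcal E\gtrsim\sum_{i=1}^Ls_i^\gamma(v_i-v_{i-1})^2.$$
Put $\ell=1$ if $\gamma>0$ and $\ell=L$ if $\gamma=0$. The Cauchy–Schwarz inequality gives
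$$v_i^2\lesssim\mathcal E\sum_{j=1}^is_j^{-\gamma}\lesssim\ell\,\mathcal E\,s_i^{-\gamma}.$$
Using (11) and $\gamma<2d$, we obtain
$$\Psi-\mathcal E=\int Qwv\lesssim r^d\sum_{i=1}^Ls_i^{\gamma-d}v_i\lesssim(\ell\mathcal E)^{1/2}r^d\sum_{i=1}^Ls_i^{\gamma/2-d}\lesssim(\ell\,\mathcal E\,r^\gamma)^{1/2}.$$
By (8), $r^\gamma\lesssim\Psi$. Dividing by $\Psi$ gives $1-\nu(u)\lesssim(\ell\,\nu(u))^{1/2}$, and hence $\nu(u)\gtrsim1/\ell$. As $\nu(\Sigma)\lesssim r$ and $L\asymp\log(1/r)$, (9) gives $\pi\gtrsim1/\ell$ when $h_*$ is small. ∎

We can now decide which traps are able to hold the algorithm.

**Theorem 2.** *Under Assumptions 1–4, let $z$ be a trap and let $t_0>0$ be arbitrary.*

*(i) If $bp_z\le d+\sigma$, then $\mathbf P(x_n\to z)=0$ for every starting point.*

*(ii) If $bp_z>d+\sigma$, then $\mathbf P(x_n\to z)>0$ for every $x_0\ne z$ close enough to $z$.*

*Consequently $f_n^*\to f^*$ almost surely for every starting point if and only if*
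$$bp_z\le d+\sigma\quad\text{for every trap }z\notin O. \tag{15}$$

*Proof.* Suppose the run begins with a local epoch at $z$. Let $h_j$ be the record in epoch $j\ge0$, and let $\Omega_j$ be the event that epochs $0,\dots,j-1$ stay in $W$. On $\Omega_j$, epoch $j$ is local at $z$, with $H=h_{j-1}$ if $j\ge1$.

(i) By (13), for some constant $C$,
$$\mathbf E[\log(1/h_j);\Omega_j]\le\log(1/h_0)+Cj.$$
If epoch $j$ stays in $W$, the next one is regular with conditional probability $\gtrsim1$. Lemma 4 and the Cauchy–Schwarz inequality therefore give
$$\mathbf P(\Omega_j)-\mathbf P(\Omega_{j+2})\gtrsim\mathbf E\Big[\frac1{\log(1/h_j)};\Omega_j\Big]\ge\frac{\mathbf P(\Omega_j)^2}{\log(1/h_0)+Cj}.$$
The left side is summable in $j$, so the decreasing sequence $\mathbf P(\Omega_j)$ tends to $0$.

Thus after any local epoch begins, the algorithm almost surely leaves $W$. But if $x_n\to z$, all epochs from some point on are local and stay in $W$, by Lemma 1. The strong Markov property gives (i).

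(ii) Here $\gamma<0$. Put $\alpha=\min\{1,\theta|\gamma|\}/p$, and suppose that epoch $0$ is regular. By (14), it leaves $W$ with probability $O(h_0^\alpha)$. For $j\ge1$, (13) and (14) give
$$\mathbf P(\Omega_j\setminus\Omega_{j+1})\lesssim\mathbf E[h_{j-1}^\alpha;\Omega_{j-1}]\le\lambda_\alpha^{j-1}h_0^\alpha.$$
So the probability of ever leaving $W$ is $O(h_0^\alpha)$, which is less than $1$ for small $h_0$. A path that stays in $W$ converges to $z$, by Lemma 1. Finally, from any $x_0\ne z$ near $z$ and any $t_0$, the first step begins such a regular epoch with positive probability.

The last assertion follows from (i), (ii) and Lemma 1. ∎

We turn from the record to the current point. Assume (15), normalize $f^*=0$, and put $p=p_*$. The sequence $H_k=f_k^*+t_k$ is non-increasing and tends to $0$ almost surely. Number the epochs $j=0,1,\dots$ from the first with $H\le h_*$, and let $h_j$ be their records. Each is local at a point of $O$. By (12), each at least halves the record with conditional probability $\gtrsim1$. Hence
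$$\mathbf E\,\#\{j:s<h_j\le2s\}\lesssim1\qquad(s>0). \tag{16}$$

Let $n_\eta$ be the first $k$ with $H_k\le\eta$. For small $\eta$ define
$$T(\eta)=\begin{cases}\eta^{-\sigma/p}&\text{if }bp>d,\\[4pt] \Big(\eta^{d/p}\displaystyle\int_{\eta^{1/p}}^1s^{\sigma-bp-1}\,ds\Big)^{-1}&\text{if }bp<d.\end{cases}$$
The function $T$ is comparable to a negative power of $\eta$, divided by $\log(1/\eta)$ when $bp=\sigma<d$. In both cases $T(\eta)\gtrsim\eta^{-\sigma/p}$. In the second case this follows from $\eta^{(d-\sigma)/p}\le s^{d-\sigma}$ on the range of integration.

**Lemma 5.** *If (15) holds and $bp\ne d$, then $n_\eta/T(\eta)$ is bounded in probability as $\eta\to0$.*

*Proof.* For a local epoch at $z\in O$, put $\Theta=\Psi^{-1}\int w$. We claim that
$$\Theta\lesssim(H/h)^m\,T(H). \tag{17}$$
We have $\mu(B_s)\lesssim s^{d/p}$. So the integral of $w$ over $B_{2H}$ is $O(t^{-b}H^{d/p})$. By (8), its contribution to $\Theta$ is $O((H/h)^mH^{-\sigma/p})$.

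Outside $B_{2H}$ we have $w\le(f/2)^{-b}$. If $bp>d$, then
$$\int_{\{f>s\}}f^{-b}\lesssim s^{d/p-b}. \tag{18}$$
Since $t\le H$, this part of the integral is again $O(t^{-b}H^{d/p})$. If $bp<d$, this part is bounded, while (11) and $w\ge(f+H)^{-b}$ give
$$\Psi\gtrsim r^d\int_W(H^{1/p}+|y-z|)^{\sigma-d-bp}\,dy\gtrsim\frac{(h/H)^{d/p}}{T(H)}.$$
This proves (17).

The length $N$ of the epoch is the waiting time at $\xi$ plus a remaining time $N'$. The waiting time has mean $1/a\lesssim t^{-b}r^d/\Psi\lesssim\Theta$. By (10), $\mathbf E_\nu\tau\le\Theta$. Applying (9) to $u(y)=\mathbf P_y(\tau>s)$ gives
$$\mathbf P(N'>s,\ Y\notin\Sigma)\lesssim(\Theta/s)^{\sigma/d}.$$
Since $\theta<\sigma/d$, we conclude that $\mathbf E[N^\theta;Y\notin\Sigma]\lesssim\Theta^\theta$.

Call an epoch *exceptional* if its first move lands in its shell $\Sigma$. Let $\widetilde N_j$ be the length of epoch $j$ if it is not exceptional, and $0$ otherwise. By (13) and (17), the conditional mean of $\widetilde N_j^\theta$ at the start of epoch $j-1$ is $\lesssim T(h_{j-1})^\theta$. With (16), this gives
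$$\mathbf E\Big(\sum_{j\ge1}\widetilde N_j1_{\{h_{j-1}>\eta\}}\Big)^\theta\lesssim\sum_{i\ge0:\,2^i\eta\le h_*}T(2^i\eta)^\theta\lesssim T(\eta)^\theta.$$

By (8) and (13), the expected number of exceptional epochs is $\lesssim\sum_j\mathbf Eh_j^{1/p}<\infty$. Their total length, plus the time before epoch $1$, is thus an almost surely finite variable that does not involve $\eta$. The time $n_\eta$ is at most this variable plus the sum just estimated. Since $T(\eta)\to\infty$, the lemma follows. ∎

The two main results can now be proved.

**Theorem 3.** *Under Assumptions 1–4, $f(x_n)\to f^*$ in probability for every starting point if and only if*
$$bp_*\ge d\qquad\text{and}\qquad bp_z\le d+\sigma\ \text{ for every trap }z\notin O.$$
*The criterion does not depend on $t_0$.*

*Proof.* The second condition is (15), which is necessary by Theorem 2. We assume it from now on.

*Suppose that $bp\ge d$.* Then (4) holds. Let $K_0$ be the kernel of Theorem 1. We compare one step of the algorithm with $K_0(x_k,\cdot)$ when $H_k\le\eta^2$ and $\eta<1/2$. Note that $|c_k-f(x_k)|\le H_k$.

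If $f(x_k)\le\eta$, each of the two steps moves with probability at most $\omega(2\eta)$, by (6). If $f(x_k)>\eta$, the ratio of the two temperatures lies in $[1-\eta,1+\eta]$, so the acceptance probabilities differ by $O(\eta)$. The total variation distance between the two steps therefore tends to $0$ with $H_k$, uniformly in $x_k$.

Since $H_k$ decreases to $0$ almost surely, for every fixed $N$ we get
$$\limsup_{n\to\infty}\mathbf P(x_{n+N}\notin B_\varepsilon)\le\sup_{x\notin O}K_0^N(x,X\setminus B_\varepsilon).$$
By Theorem 1, the right side tends to $0$ as $N\to\infty$.

*Suppose that $bp<d$.* We show that the algorithm spends a positive fraction of its time away from $O$. By (12) and (16),
$$\mathbf P(h_{j-1}>\eta\text{ and }h_j\le\delta\eta\text{ for some }j\ge1)\lesssim\sum_{i\ge0}(2^{-i}\delta)^{d/p}\lesssim\delta^{d/p}.$$
Fix a small $\delta$. For all small $\eta$, with probability at least $1/2$, the first $h_j\le\eta$ exceeds $\delta\eta$. Here $\gamma>0$. By Lemmas 3 and 4, with conditional probability $\gtrsim1$ the next epoch is regular and leaves its set $W$. Let $U$ be the time at which it does so.

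In that epoch $h\asymp\eta$ and $H>\delta\eta$, so $U<n_{\delta\eta}$. By Lemma 5 there is $\lambda$ such that, for all small $\eta$, these events occur together with $U\le\lambda T(\eta)$ with probability bounded below.

The point $x_U$ lies in $S(z,R+\rho)\setminus W$ for some $z\in O$. Hence there are a fixed $\varepsilon>0$ and a ball $F$ of fixed radius around $x_U$ on which $f>\varepsilon$. On $F$ we have $w\asymp1$ and $K(x_U,dy)\gtrsim w(y)\,dy$.

Regularity gives $w\le f^{-b}$, so $\int w\lesssim1$. By reversibility and the Cauchy–Schwarz inequality,
$$\int_Fw(y)\,\mathbf P_y(x_{2i}\in F)\,dy=\|K^i1_F\|^2\ge\frac{(\int_Fw)^2}{\int w}\gtrsim1.$$
By invariance of $w\,dy$, and (11) at each point of $O$,
$$\int_Fw(y)\,\mathbf P_y(\tau\le2i)\,dy\le2i\int_{X\setminus A}w\,K(\cdot,A)\lesssim i\,r^d\int_r^1s^{\sigma-bp-1}\,ds\asymp\frac{i}{T(\eta)}.$$
So for all $i$ up to a small constant times $T(\eta)$, with conditional probability $\gtrsim1$ the epoch is still running at time $U+1+2i$ and $x_{U+1+2i}\in F$. Therefore
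$$\liminf_{\eta\to0}\frac1{T(\eta)}\sum_{k\le(\lambda+1)T(\eta)}\mathbf P(x_k\notin B_\varepsilon)>0,$$
which excludes convergence in probability. ∎

**Theorem 4.** *Under Assumptions 1–4, suppose that (15) holds and $bp_*>d$. For every starting point, every $t_0>0$ and every $\delta>0$, there is $\Lambda<\infty$ such that*
$$\liminf_{n\to\infty}\mathbf P\big(\Lambda^{-1}n^{-p_*/\sigma}\le f_n^*-f^*\le f(x_n)-f^*\le\Lambda n^{-p_*/\sigma}\big)\ge1-\delta.$$
*The lower bound holds for every acceptance rule, history-dependent or not, that uses the same candidate density.*

*Proof.* Keep $f^*=0$ and $p=p_*$, and put $\eta=n^{-p/\sigma}$. By (5), whatever the acceptance rule, the probability that one of the first $n$ candidates lies in $B_{\eta/\lambda}$ is
$$\lesssim n(\eta/\lambda)^{\sigma/p}=\lambda^{-\sigma/p}.$$
This proves the lower bound.

We have $T(\lambda\eta)=\lambda^{-\sigma/p}n$. By Lemma 5 and the lower bound, we can fix $\lambda\ge2$ so that, for large $n$, the epoch containing time $n$ satisfies
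$$\eta/\lambda\le h<H\le\lambda\eta \tag{19}$$
with probability at least $1-\delta/2$.

Let $\Lambda\ge2\lambda$ and $F=\{f>\Lambda\eta\}$. Take any epoch satisfying (19), and condition on the history at its start. The probability that it is still running after $k$ steps and is then in $F$ equals $\mathbf Eu(Y)$, where
$$u(y)=\sum_{i=1}^ka(1-a)^{i-1}\,\mathbf P_y(x_{k-i}\in F,\ k-i<\tau)\le\min\Big\{1,\ a\,\mathbf E_y\sum_{l<\tau}1_F(x_l)\Big\}.$$
By (8), (10) and (18),
$$\nu(u)\lesssim t^br^{-d}\int_Fw\lesssim\lambda^{b+d/p}\Lambda^{d/p-b},$$
uniformly in $k$. By (16), the expected number of epochs satisfying (19) is $O(\log\lambda)$. Summing over these epochs and using (8) and (9), we find that
$$\mathbf P\big(x_n\in F,\ \text{(19) holds at time }n\big)\lesssim(\log\lambda)\Big[\big(\lambda^{b+d/p}\Lambda^{d/p-b}\big)^{\sigma/d}+(\lambda\eta)^{1/p}\Big].$$
Since $b>d/p$, this is below $\delta/2$ when $\Lambda$ and $n$ are large. ∎

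The most familiar case is that of quadratic minima.

**Corollary.** *Let Assumptions 1–4 hold with $p_z=2$ at every trap, and suppose that some trap is not a global minimizer. Then $f(x_n)\to f^*$ in probability for every starting point if and only if*
$$\frac d2\le b\le\frac{d+\sigma}2.$$
*Throughout this range the trajectory is almost surely dense in $X$. If in addition $b>d/2$, then $f(x_n)-f^*$ has exact order $n^{-2/\sigma}$ in probability.*

The density statement follows from Lemma 1 and Theorem 2(i), and the rest from Theorems 3 and 4. In particular, for any $s\ge2/d$, the choices $\sigma=2/s$ and $b=(2d+\sigma)/4$ give an error of order $n^{-s}$ on every such objective.

## 5. Conclusion

Section 3 gave an exact integral test for convergence when the optimum value is known. Section 4 showed that, under Assumptions 1–4, the last two record values can replace both that knowledge and the cooling schedule.

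The two inequalities in Theorem 3 have a simple reading. At distance about $s$ from a trap, the limiting weight $(f-f(z))^{-b}$ has mass of order $s^{d-bp}$, and the flow of accepted moves has order $s^{d+\sigma-bp}$. Between the two thresholds the mass grows towards the trap while the flow shrinks. The algorithm therefore leaves every trap, yet spends almost all of its time near a global minimizer.

Our assumptions are stronger than those of [11], since they include convexity, symmetry and the growth condition (7). The rates are asymptotic for a fixed problem. Their constants depend on $f$, $d$ and $\sigma$, and we give no bound on the time needed to find the right basin. Optimality in Theorem 4 refers to the given candidate density. We have not determined the rate at $bp_*=d$, the decay of $\mathbf P(x_n\notin B_\varepsilon)$ for fixed $\varepsilon$, or the criterion for minima that are not isolated or that grow with different powers in different directions.

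## Appendix. Proof of Theorem 1

Let $f^*=0$. On $X\setminus O$, the algorithm follows the Metropolis kernel $K_0$ of $w_0=f^{-b}$. Fix $\varepsilon>0$ such that $F=X\setminus B_\varepsilon$ is non-empty, and put $u_n=K_0^n1_F$.

Suppose first that $\int w_0<\infty$ and that $u_n(x_0)\to0$. By convexity, for some $j$ the measure $K_0^j(x_0,\cdot)$ dominates a measure with almost everywhere positive density. Since $u_{n+j}(x_0)=\int K_0^j(x_0,dy)\,u_n(y)$, it follows that $u_n\to0$ in Lebesgue measure. Then $\int u_nw_0\to0$. But invariance gives $\int u_nw_0=\int_Fw_0>0$. This contradiction shows that (4) is necessary.

Now suppose that (4) holds. If $K_0u=\pm u$ with $u\in L^2(w_0\,dx)$, then $\langle|u|,K_0|u|\rangle\ge\|u\|^2$, so $\mathcal E(|u|)=0$. By (3) and connectedness, $|u|$ is almost everywhere constant. By (4), the constant is $0$.

Thus neither $1$ nor $-1$ is an eigenvalue. Since $1_F\in L^2(w_0\,dx)$, the spectral theorem gives $u_n\to0$ in this space, and hence in Lebesgue measure. By (5),
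$$\delta_n=\sup_x\int q(x,y)u_n(y)\,dy\to0.$$

Let $a(x)$ be the probability of moving from $x$. We have
$$u_{n+1}(x)\le(1-a(x))u_n(x)+\delta_n.$$
For each $\eta>0$, the function $a$ is bounded below on $\{f>\eta\}$. So $u_n\to0$ uniformly on each such set, and in particular on $F$. Stopping the chain at its first entrance into $F$ gives
$$\zeta_N:=\sup_{x\notin O}\frac1N\sum_{i<N}u_i(x)\le\sup_{x\in F}\frac1N\sum_{i<N}u_i(x)\longrightarrow0.$$

It remains to treat points with $0<f(x)\le\eta$. There $|u_{n+1}(x)-u_n(x)|\le a(x)\le\omega(\eta)$ for all $n$, by (6). Hence
$$u_n(x)\le K_0^n\Big(\frac1N\sum_{i<N}u_i\Big)(x)+N\omega(\eta)\le\zeta_N+N\omega(\eta).$$
Combining the two regions, we obtain
$$\limsup_{n\to\infty}\ \sup_{x\notin O}u_n(x)\le\zeta_N+N\omega(\eta).$$
Let $\eta\to0$ and then $N\to\infty$. ∎

## References

[1] BÉLISLE, C. J. P. (1992) Convergence theorems for a class of simulated annealing algorithms on $\mathbb R^d$. *J. Appl. Prob.* **29**, 885–895.

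[2] BENAÏM, M. AND MICLO, L. (2024) The asymptotic behavior of fraudulent algorithms. arXiv:2401.12605.

[3] BOHACHEVSKY, I. O., JOHNSON, M. E. AND STEIN, M. L. (1986) Generalized simulated annealing for function optimization. *Technometrics* **28**, 209–217.

[4] BOVIER, A. AND DEN HOLLANDER, F. (2015) *Metastability: A Potential-Theoretic Approach.* Springer, Cham.

[5] CATONI, O. (1998) The energy transformation method for the Metropolis algorithm compared with simulated annealing. *Prob. Theory Relat. Fields* **110**, 69–89.

[6] ČERNÝ, V. (1985) Thermodynamical approach to the traveling salesman problem: an efficient simulation algorithm. *J. Optim. Theory Appl.* **45**, 41–51.

[7] CHOI, M. C. H. (2020) On the convergence of an improved discrete simulated annealing via landscape modification. arXiv:2011.09680.

[8] ENGQUIST, B., REN, K. AND YANG, Y. (2023) Adaptive state-dependent diffusion for derivative-free optimization. arXiv:2302.04370.

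[9] HAJEK, B. (1988) Cooling schedules for optimal annealing. *Math. Operat. Res.* **13**, 311–329.

[10] KIRKPATRICK, S., GELATT, C. D. AND VECCHI, M. P. (1983) Optimization by simulated annealing. *Science* **220**, 671–680.

[11] LOCATELLI, M. (1996) Convergence properties of simulated annealing for continuous global optimization. *J. Appl. Prob.* **33**, 1127–1140.

[12] LOCATELLI, M. (2001) Convergence and first hitting time of simulated annealing algorithms for continuous global optimization. *Math. Meth. Operat. Res.* **54**, 171–199.

[13] ROMEIJN, H. E. AND SMITH, R. L. (1994) Simulated annealing for constrained global optimization. *J. Global Optim.* **5**, 101–126.

[14] RUBENTHALER, S., RYDÉN, T. AND WIKTORSSON, M. (2006) Fast simulated annealing in $\mathbb R^d$ and an application to maximum likelihood estimation in state-space models. arXiv:math/0609353.

[15] TSALLIS, C. AND STARIOLO, D. A. (1996) Generalized simulated annealing. *Physica A* **233**, 395–406.
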